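\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathrsfs}

\newcommand{\set}[1]{\mathcal{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{\underline{#1}}}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{A One-Codeword Proof of the Non-Asymptotic Achievable Region for Indirect Wyner-Ziv Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In indirect Wyner-Ziv coding, an encoder observes $X$, and a decoder with side information $Y$ reconstructs both $X$ and a hidden source $S$. Wei, Mary and Dupraz obtained a second-order achievable region for this problem from the Poisson matching lemma. This paper proves their result without a matching lemma and without generating a codebook. We write one random codeword into a nearly optimal code, and use the fact that the new code cannot beat the optimum. The usual Gaussian approximation then gives the region, with a smaller remainder, for i.i.d.\ sources on general alphabets and any fixed test channel whose information densities exist and whose information-distortion vector has a finite third moment. Their one-shot bound is also recovered, with no loss, by a separate short argument.
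\end{abstract}

\section{Introduction}
This paper concerns lossy compression of a source $X$ for a decoder that knows a correlated source $Y$, as introduced by Wyner and Ziv~\cite{wz}. In the indirect version, the decoder also estimates a source $S$ that neither terminal sees, such as a class label. A code fails if either reconstruction misses its distortion target. The main result of Wei, Mary and Dupraz~\cite[Theorem~3]{wmd} is a second-order achievable region for this problem. They deduce it from a one-shot bound~\cite[Theorem~2]{wmd} and the Berry-Esseen theorem.

Earlier one-shot bounds for Wyner-Ziv coding rely on stochastic likelihood coders~\cite{yag} or on channel resolvability and binning~\cite{wkt}. Li and Anantharam~\cite{la} sharpened them by treating the difference of the two information densities as one quantity, and~\cite{wmd} follows their method. Its difficulty lies in the Poisson matching lemma. One builds a Poisson process, finds the law of the point chosen by the encoder, and analyzes the decoder's choice conditionally on that point. On finite alphabets, an array of exponential variables can replace the process~\cite{rpk},~\cite[Appendix~G]{zhou}. Versions based on finite batches of samples lose a factor tending to one and assume bounded likelihood ratios~\cite{pkl,pk}. All these proofs generate a whole codebook and estimate the probability that two searches through it agree. For finite alphabets and a single constraint, better second-order rates are now known~\cite{ll,zhou}. Our subject is the proof of the region of~\cite{wmd}, and we do not claim that it is optimal.

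Our main contribution is a proof in which there is no search to analyze. We start from an arbitrary code and overwrite a small part of it with one random codeword. A union bound over two events limits the loss, and the gain is an explicit expectation. At the optimum the gain cannot exceed the loss, and this inequality is the coding bound that the region requires. The only outside results, both used in the Gaussian approximation, are the Berry-Esseen theorem and the log-concavity of Gaussian measures. The former requires a finite third moment, here as in~\cite{wmd}.

Several ingredients come from earlier work. A rejection threshold shared by two parties is the device of correlated sampling~\cite{kt,hol}. Enlarging the receiver's acceptance region and attaching a random label follows Braverman and Rao~\cite{br}; see also~\cite{ajw} for coding with side information. Reasoning from a code that cannot be improved goes back to Feinstein~\cite{fei}, and a related greedy analysis of channel codes is in~\cite{bf}. The step that we believe to be new is to apply a single acceptance test to a nearly optimal code, in place of running a sampling protocol.

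Section~\ref{sec:problem} fixes the model. Section~\ref{sec:main} establishes the coding bound and the region, and then gives an independent proof of~\cite[Theorem~2]{wmd}. Section~\ref{sec:example} illustrates the statement on a binary source.

\section{Problem statement}\label{sec:problem}

\subsection{Notation}
Alphabets are arbitrary measurable spaces, and all maps are measurable. We write $[M]=\{1,\dots,M\}$ and $z_+=\max\{z,0\}$. The indicator is $\mathbf{1}[\cdot]$, and $\log$ is in base~2. Inequalities between vectors hold coordinatewise, $\vec{e}_1=[1,0,0]^T$ and $\vec{1}_3=[1,1,1]^T$.

\subsection{Source definitions}\label{sec:source}
The triples $(S_i,X_i,Y_i)$, $i\in[n]$, are i.i.d.\ with law $P_{SXY}$. The distortion measures are $d:\set{X}\times\hat{\set{X}}\to[0,\infty)$ and $d_s:\set{S}\times\hat{\set{S}}\to[0,\infty)$, and $d_n$, $d_{n,s}$ are their averages over $n$ letters.

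Throughout, we fix a test channel $P_{U|X}$ and a reconstruction function $g:\set{U}\times\set{Y}\to\hat{\set{S}}\times\hat{\set{X}}$, and let $(S,X,Y,U)\sim P_{SXY}P_{U|X}$. As in~\cite{wmd}, we assume
\begin{equation}\label{eq:ac}
P_{XU}\ll P_X\times P_U,\qquad P_{YU}\ll P_Y\times P_U .
\end{equation}
Call the two densities $\alpha(x,u)$ and $\beta(y,u)$. Both $\alpha(X,U)$ and $\beta(Y,U)$ are almost surely positive, so that
\begin{equation}
\Delta=\iota(U;X)-\iota(U;Y)=\log\frac{\alpha(X,U)}{\beta(Y,U)}
\end{equation}
is well defined.

Let $\bar U\sim P_U$ be independent of the sources. After changing the densities on null sets, we have
\begin{equation}\label{eq:norm}
\Exp{\alpha(x,\bar U)}=\Exp{\beta(y,\bar U)}=1\quad\text{for all }x,y.
\end{equation}
Since $U-X-(S,Y)$ is a Markov chain, every $f\ge0$ satisfies
\begin{equation}\label{eq:change}
\Exp{\alpha(X,\bar U)f(S,X,Y,\bar U)}=\Exp{f(S,X,Y,U)}.
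\end{equation}

\subsection{Indirect Wyner-Ziv source coding scheme}
\begin{definition}
A code with blocklength $n$ and $M$ messages is a pair of maps
\[
\phi:\set{X}^n\to[M],\qquad \psi:[M]\times\set{Y}^n\to\hat{\set{S}}^n\times\hat{\set{X}}^n .
\]
Its output $(\hat{\vec S},\hat{\vec X})=\psi(\phi(\vec X),\vec Y)$ is \emph{successful} if $d_n(\vec X,\hat{\vec X})<D$ and $d_{n,s}(\vec S,\hat{\vec S})<D_s$. The probability of the opposite event is the \emph{excess probability}. If it is at most $\varepsilon$, the pair is an $(n,M,D,D_s,\varepsilon)$-code.
\end{definition}
The infimum of $\frac1n\log M$ over such codes is $R_{WZ}(n,D,D_s,\varepsilon)$. The asymptotic function $R_{WZ}(D,D_s)$ of~\cite{wmd} is the infimum of $I(U;X)-I(U;Y)$ over pairs $(P_{U|X},g)$ with mean distortions at most $D$ and $D_s$.

\section{Non-asymptotic achievability bound}\label{sec:main}
Theorems~\ref{thm:threshold} and~\ref{thm:sharp} are stated for $n=1$. They apply to every blocklength, since a block can be treated as one letter. Let $w(u)$ be the indicator that the output $g(u,Y)$ is successful; it also depends on $(S,X,Y)$. Let $p^\star$ be the supremum of the success probability over all codes with $M$ messages. Neither proof uses the form of the success condition, so both theorems also hold if success is defined by non-strict inequalities.

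\subsection{Bound on the excess probability}
The following is the inequality from which the second-order region is derived in~\cite{wmd}.

\begin{theorem}\label{thm:threshold}
Assume~\eqref{eq:ac}. For every integer $M\ge1$ and every real $\gamma$, some code with $M$ messages has excess probability at most
\begin{equation}\label{eq:threshold}
\prob{\Delta>\gamma\ \text{ or }\ w(U)=0}+\frac{2^\gamma}{M}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\theta=2^\gamma/M$ and fix $K\ge1+\theta$. Take any code $(\phi,\psi)$, with success probability $p$. Independently of each other and of the sources, draw a codeword $\bar U\sim P_U$, a label $L$ uniform on $[M]$, and $T$ uniform on $(0,K)$. Overwrite the code as follows:
\begin{itemize}
\item each $x$ with $T\le\alpha(x,\bar U)$ is now encoded as $L$;
\item each pair $(L,y)$ with $T\le2^\gamma\beta(y,\bar U)$ is now decoded as $g(\bar U,y)$.
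\end{itemize}
All other values of $\phi$ and $\psi$ are kept.

\emph{Loss.} For given $(s,x,y)$, the output can change only if $T\le\alpha(x,\bar U)$, or if $L=\phi(x)$ and $T\le2^\gamma\beta(y,\bar U)$. By~\eqref{eq:norm}, these two events have probabilities at most $1/K$ and $\theta/K$. Hence, with probability at least $p\,(1-(1+\theta)/K)$, neither occurs and the output is successful.

\emph{Gain.} If $T\le\min\{\alpha(X,\bar U),2^\gamma\beta(Y,\bar U)\}$, the new output is $g(\bar U,Y)$. This case is disjoint from the one just counted.

Every realization of the new code has $M$ messages, so its average success probability is at most $p^\star$. Writing $\bar\alpha=\alpha(X,\bar U)$ and $\bar\beta=\beta(Y,\bar U)$, we get
\begin{equation}\label{eq:balance}
p^\star\ge p\Big(1-\frac{1+\theta}{K}\Big)+\frac{\Exp{w(\bar U)\min\{\bar\alpha,2^\gamma\bar\beta,K\}}}{K}.
\end{equation}
Let $p\to p^\star$, cancel $p^\star$, multiply by $K$, and let $K\to\infty$. Monotone convergence and~\eqref{eq:change} give
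\begin{align}
(1+\theta)p^\star&\ge\Exp{w(\bar U)\min\{\bar\alpha,2^\gamma\bar\beta\}}\notag\\
&\ge\prob{\Delta\le\gamma,\ w(U)=1}=:q .
\end{align}
Thus $p^\star\ge q/(1+\theta)>q-\theta$, and some code has success probability at least $q-\theta$.
\end{proof}

On finite alphabets both limits disappear: one takes an optimal code and a large enough $K$.

\subsection{Second-order rate-distortion region}
With $(\hat S,\hat X)=g(U,Y)$, consider the information-distortion vector
\begin{equation}
\vec j=\big[\Delta,\ d(X,\hat X),\ d_s(S,\hat S)\big]^T .
\end{equation}
We assume $\Exp{\|\vec j\|^3}<\infty$. This condition is implicit in~\cite{wmd}, where the Berry-Esseen theorem is applied to $\vec j$, and it always holds on finite alphabets. Let $\vec J$ and $\mat V$ be the mean and covariance matrix of $\vec j$, so that $J_1=I(U;X)-I(U;Y)$. For $\vec B\sim\mathcal N(\vec 0,\mat V)$, the dispersion region~\cite{tk} is
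\begin{equation}
\mathscr S(\mat V,\varepsilon)=\{\vec b\in\mathbb R^3:\prob{\vec B\le\vec b}\ge1-\varepsilon\}.
\end{equation}
The matrix $\mat V$ may be singular.

\begin{theorem}\label{thm:second}
Assume~\eqref{eq:ac} and $\Exp{\|\vec j\|^3}<\infty$, and let $0<\varepsilon<1$. There are constants $C$ and $n_0$, depending only on $\varepsilon$ and the law of $\vec j$, with the following property. If $n\ge n_0$, $R\ge0$, and
\begin{equation}\label{eq:region}
\begin{bmatrix}R\\ D\\ D_s\end{bmatrix}\ge\vec J+\frac{\vec b}{\sqrt n}+\frac{\log n}{2n}\,\vec e_1+\frac Cn\,\vec 1_3
\end{equation}
for some $\vec b\in\mathscr S(\mat V,\varepsilon)$, then an $(n,\lfloor2^{nR}\rfloor,D,D_s,\varepsilon)$-code exists.
\end{theorem}
\begin{proof}
This is the Gaussian approximation of~\eqref{eq:threshold}, carried out in the Appendix.
\end{proof}

Once $C\le\frac32\log n$, the remainder in~\eqref{eq:region} is at most $2\log n/n$ in each coordinate. A rate $R\ge0$ is therefore achievable whenever
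\[
\vec b^\star(R)=\sqrt n\Big([R,D,D_s]^T-\vec J-\frac{2\log n}{n}\vec 1_3\Big)
\]
belongs to $\mathscr S(\mat V,\varepsilon)$. In particular, if $(P_{U|X},g)$ attains $R_{WZ}(D,D_s)$, then for all large $n$,
\begin{align}
&R_{WZ}(n,D,D_s,\varepsilon)\notag\\
&\quad\le\inf_{R}\Big\{R_{WZ}(D,D_s)+\frac{\vec e_1^T\vec b^\star(R)}{\sqrt n}+\frac{2\log n}{n}\Big\},\label{eq:scalar}
\end{align}
where the infimum is over the rates with $\vec b^\star(R)\in\mathscr S(\mat V,\varepsilon)$. This is~\cite[Theorem~3]{wmd}, with the constraint on $R$ written out from~\cite[Appendix~C]{wmd}.

\subsection{Bound without a threshold}
In~\cite{wmd}, the bound~\eqref{eq:threshold} is obtained by weakening~\cite[Theorem~2]{wmd}. We did not need that sharper statement, but it also has a direct proof. We apply the selection rule of~\cite{la} to a finite list, as in~\cite{pkl}, with uniform variables in place of exponential ones, as in priority sampling~\cite{dlt}. The law of the selected codeword is never computed.

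\begin{theorem}\label{thm:sharp}
Assume~\eqref{eq:ac}. For every integer $M\ge1$, some code with $M$ messages has excess probability at most
\begin{equation}\label{eq:sharp}
\Exp{1-w(U)\big(1+M^{-1}2^{\Delta}\big)^{-1}}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\Exp{w(U)}>0$, since otherwise any code will do. For $i\in[N]$, $N\ge2$, draw independently $U_i\sim P_U$, $L_i$ uniform on $[M]$, and $T_i$ uniform on $(0,1)$. The encoder picks the index maximizing $\alpha(x,U_i)/T_i$ and sends its label. Among the indices with that label, the decoder picks the one maximizing $\beta(y,U_i)/T_i$ and outputs $g(U_i,y)$. Ties go to the smallest index, and unused labels are decoded with $U_1$.

Fix $(s,x,y)$ and condition on $(U_i,L_i,T_i)=(u,m,t)$, where $\alpha(x,u)\beta(y,u)>0$. An index $\ell\ne i$ can displace $i$ at either terminal only if $T_\ell\le tW_\ell$, where
\[
W_\ell=\max\Big\{\frac{\alpha(x,U_\ell)}{\alpha(x,u)},\ \mathbf 1[L_\ell=m]\frac{\beta(y,U_\ell)}{\beta(y,u)}\Big\}.
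\]
These $N-1$ events are independent. Each has probability at most $t\kappa$, where $\kappa=\kappa(x,y,u)=\Exp{W_\ell}>0$. So both terminals pick $i$ with probability at least $(1-t\kappa)_+^{N-1}$. Integrating over $t$ and summing over $i$ gives
\[
N\int_0^1(1-t\kappa)_+^{N-1}dt=\frac{1-(1-\kappa)_+^N}{\kappa},
\]
which increases to $1/\kappa$ as $N\to\infty$. Multiply by $w(u)$ and average over $u\sim P_U$ and the sources. By monotone convergence and~\eqref{eq:change},
\begin{equation}\label{eq:kappa}
p^\star\ge\Exp{\frac{w(U)}{\alpha(X,U)\,\kappa(X,Y,U)}}.
\end{equation}

Bounding the maximum in $W_\ell$ by the sum and using~\eqref{eq:norm}, we find
\[
\alpha(X,U)\,\kappa(X,Y,U)\le1+M^{-1}2^\Delta .
\]
This inequality is almost surely strict. Indeed, $\beta(Y,U)>0$ almost surely, so by~\eqref{eq:change}, for almost every $(x,y)$, the two entries of $W_\ell$ are both positive with positive probability. Hence $1-p^\star$ is strictly smaller than~\eqref{eq:sharp}, and some code meets the bound.
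\end{proof}

\section{Example: binary source}\label{sec:example}
Let $S=X$ be a uniform bit and let $Y$ be constant. Take Hamming distortions with $D=D_s=\delta\in(0,\frac12)$. The binary symmetric test channel with crossover probability $\delta$, together with $g(u,y)=(u,u)$, attains $R_{WZ}(\delta,\delta)=1-h(\delta)$, where $h$ is the binary entropy. With $\lambda=\log\frac{1-\delta}{\delta}$,
\[
\vec j-\vec J=\big(\mathbf 1[U\ne X]-\delta\big)\,[-\lambda,1,1]^T .
\]
So $\mat V$ has rank one, a case that Theorem~\ref{thm:second} covers.

The example also shows that the infimum in~\eqref{eq:scalar} cannot be read as running over all of $\mathscr S(\mat V,\varepsilon)$. Each output is successful for at most $2^{nh(\delta)}$ source words, so
\[
R_{WZ}(n,\delta,\delta,\varepsilon)\ge1-h(\delta)+\frac{\log(1-\varepsilon)}{n}.
\]
For $\varepsilon>\frac12$, however, $\mathscr S(\mat V,\varepsilon)$ contains a vector with $b_1<0$ and large $b_2,b_3$. Using it in place of $\vec b^\star(R)$ would contradict this lower bound for large $n$. The last two coordinates must be charged to the distortion levels, as they are in~\eqref{eq:region} and in~\cite[Appendix~C]{wmd}.

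\section{Conclusion}
The coding bound behind the second-order region of~\cite{wmd} follows from one inequality,~\eqref{eq:balance}, which says that a single random codeword cannot improve an optimal code. Under a finite third moment, it gives the region with remainder $\frac{\log n}{2n}+O(\frac1n)$ in the rate and $O(\frac1n)$ in the distortions. The sharper one-shot bound needs only a finite list and a union bound. We leave open whether the overwriting argument extends to several encoders.

\appendix[Proof of Theorem~\ref{thm:second}]
The argument is the standard one of~\cite{tk,wkt,wmd}, with the slack $\frac12\log n$ used in~\cite{la}. It rests on two classical facts about a standard Gaussian vector $\vec G$ in $\mathbb R^k$.
\begin{itemize}
\item \emph{Berry-Esseen theorem}~\cite{ben}. Let $\vec\xi_1,\dots,\vec\xi_n$ be i.i.d.\ in $\mathbb R^k$, with mean zero and identity covariance. For every convex Borel set, the probabilities that $n^{-1/2}\sum_i\vec\xi_i$ and $\vec G$ lie in it differ by at most $c_k\Exp{\|\vec\xi_1\|^3}/\sqrt n$, where $c_k$ depends only on $k$.
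\item \emph{Log-concavity}~\cite{pre}. For nonempty convex sets $\set A,\set A'$ and $0<\tau<1$, the law $\mu$ of $\vec G$ satisfies $\mu((1-\tau)\set A+\tau\set A')\ge\mu(\set A)^{1-\tau}\mu(\set A')^{\tau}$.
\end{itemize}

Let $\vec j_1,\dots,\vec j_n$ be i.i.d.\ copies of $\vec j$, and put $\vec Z_n=n^{-1/2}\sum_i(\vec j_i-\vec J)$. If $\mat V$ has rank $k\ge1$, we can write $\vec j-\vec J=\mat A\vec\xi$ and $\vec B=\mat A\vec G$, where $\mat A$ is a $3\times k$ matrix of rank $k$ and $\vec\xi$ is centered with identity covariance. Apply the two facts to the convex sets $\{\vec z:\mat A\vec z\le\vec v\}$. They show that $F(\vec v)=\prob{\vec B\le\vec v}$ is log-concave, and that
\begin{equation}\label{eq:be}
\prob{\vec Z_n\le\vec v}\ge F(\vec v)-C_0/\sqrt n\quad\text{for all }\vec v,
\end{equation}
with $C_0=c_k\Exp{\|\vec\xi\|^3}<\infty$. If $k=0$, then $\vec Z_n=\vec B=\vec 0$, and both conclusions hold with $C_0=0$.

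\emph{Growth of $F$.} Choose $r>0$ such that $\prob{\|\vec B\|_\infty>r}\le\frac12\min\{\varepsilon,1-\varepsilon\}$. Every $\vec b\in\mathscr S(\mat V,\varepsilon)$ satisfies $\vec b\ge-r\vec 1_3$, since otherwise $F(\vec b)<1-\varepsilon$. Hence $F(\vec b+2r\vec 1_3)\ge1-\varepsilon/2$. By log-concavity, for $0\le t\le2r$,
\begin{align}
F(\vec b+t\vec 1_3)&\ge(1-\varepsilon)\Big(\frac{1-\varepsilon/2}{1-\varepsilon}\Big)^{t/(2r)}\notag\\
&\ge1-\varepsilon+ct,\label{eq:growth}
\end{align}
where $c=\frac{1-\varepsilon}{2r}\ln\frac{1-\varepsilon/2}{1-\varepsilon}>0$ does not depend on $\vec b$.

\emph{Choice of parameters.} Put $C=1+(C_0+1)/c$ and $t=(C-1)/\sqrt n$, and take $n_0$ such that $t\le2r$ for $n\ge n_0$. Apply Theorem~\ref{thm:threshold} to blocks of length $n$, with the product test channel, $g$ acting letter by letter, and
\[
M=\lfloor2^{nR}\rfloor\ge2^{nR-1},\qquad\gamma=\log M-\tfrac12\log n .
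\]
The densities of a block are products, so its value of $\Delta$ is the first coordinate of $\sum_i\vec j_i$. On the event $\vec Z_n\le\vec b+t\vec 1_3$, condition~\eqref{eq:region} gives
\[
\sum_{i=1}^n\vec j_i\le n\vec J+\sqrt n\,\vec b+(C-1)\vec 1_3\le\begin{bmatrix}\gamma\\ nD-1\\ nD_s-1\end{bmatrix},
\]
so the event in~\eqref{eq:threshold} does not occur. By~\eqref{eq:be} and~\eqref{eq:growth}, some code has excess probability at most
\[
1-\prob{\vec Z_n\le\vec b+t\vec 1_3}+\frac1{\sqrt n}\le\varepsilon-ct+\frac{C_0+1}{\sqrt n}=\varepsilon .
\]
This proves Theorem~\ref{thm:second}.\hfill$\square$

\end{document}
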